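# Which Subspaces Can the Normal-Score Fourier Method Recover in Time Series?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fourier estimator of the time series central mean subspace (TS-CMS) needs no density estimation when the score of the lag vector is replaced by the normal score. In regression, this choice is compatible with every subspace. We ask which subspaces remain when the predictors are $p\ge2$ lags of the response. For nonlinear single-index autoregressions there are exactly three, given by the last lag, the sum of the lags, and their alternating sum. With independent errors and a smooth link there are none. In dimension $d$, the recoverable subspaces form a null set of the Grassmannian if and only if $d\le p/2$. These results assume no parametric form for the law of the series. We also find every TS-CMS compatible with a normal lag vector. The restriction extends to elliptical laws when $d\le p-2$, under a tail condition that is sharp up to one logarithm.

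## 1 Introduction

Nonlinear autoregressions describe many features of data that linear models miss (Tong, 1990). With more than a few lags, their conditional mean is hard to estimate without reducing the dimension. Sufficient dimension reduction (SDR) does this by seeking a few linear combinations of the predictors that retain the relevant information (Li, 1991; Cook and Li, 2002).

In regression, the fastest SDR methods rely on a condition on the predictor law, usually justified by normality or ellipticity. Zhu and Zeng (2006) showed that a Fourier candidate matrix recovers the whole central mean subspace and is explicit for normal predictors. Zeng and Zhu (2010) developed elliptical and kernel versions, and De Alwis et al. (2022) implemented all three. The normal version also serves as an initial estimator in recent work on efficient inference (Xu et al., 2026).

Park et al. (2009) introduced the TS-CMS and estimated it by kernel smoothing and numerical optimization. Samadi and De Alwis (2023) obtained a much faster procedure by carrying the Fourier method over to time series. They study it both for a normal lag vector and with a kernel estimate of the score.

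In regression, the predictor law and the mean function can be chosen separately. In a stationary series they cannot, because the vector $(y_t,\dots,y_{t-p+1})$ contains the response and has the same law as the predictor $(y_{t-1},\dots,y_{t-p})$. The closest earlier observation known to us is that of Xia et al. (2002), who noted that ellipticity of the lag vector for *all* $p$ forces time reversibility. The characterization of Slud (1982) likewise imposes a condition at all large orders. Neither says which subspaces are possible at the one order in use.

In this paper, we answer that question for fixed $p$. We first treat normal and elliptical lag vectors. We then drop these assumptions and ask only that the normal-score matrix have its columns in the TS-CMS. The non-normal part of the lag vector must then obey a linear recurrence, unless the TS-CMS contains two specific Yule–Walker vectors. The three directions and the threshold $d=p/2$ follow from this dichotomy.

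Section 2 gives definitions. Section 3 treats normal and elliptical lag vectors, and Section 4 contains the main results. Section 5 concerns the sample eigenvectors, Section 6 gives examples, and Section 7 concludes. Proofs are in the Appendix.

## 2 Central Mean Subspace and the Normal-Score Matrix

Fix $p\ge2$. Let $\{y_t\}$ be strictly stationary with mean zero, finite variance and autocovariances $\gamma_j$. Write
$$Y_j=y_{t-j},\qquad \mathbf Y=(Y_1,\dots,Y_p)^T,\qquad \mathbf Y'=(Y_1,\dots,Y_{p-1})^T,\qquad \Sigma=\mathrm{Cov}(\mathbf Y).$$
Throughout, $\mathbf Y$ has a density that is positive almost everywhere on an open convex set and zero outside it. Let $m(\mathbf Y)=\mathrm E[Y_0\mid\mathbf Y]$. The series is *nonlinear* if $m$ is not almost surely linear. It has *independent errors* if $Y_0-m(\mathbf Y)$ is independent of $\mathbf Y$.

**Definition 1.** The TS-CMS, denoted by $\mathcal S$, is the smallest subspace of $\mathbb R^p$ such that $m(\mathbf Y)$ is a function of the projection of $\mathbf Y$ onto it. We write $d=\dim\mathcal S$.

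A subspace has this property exactly when the distributional derivatives of $\arctan m$ orthogonal to it vanish on the convex set. Hence a smallest one exists.

Let $W$ be the $\mathcal N(0,\sigma_\omega^2I_p)$ density. The normal-score candidate matrix is
$$\mathbf M=\mathrm{Re}\int\psi(\omega)\overline{\psi(\omega)}^{\,T}W(\omega)\,d\omega,\qquad
\psi(\omega)=\mathrm E\big[(\mu+Y_0)(\Sigma^{-1}\mathbf Y-i\omega)e^{i\omega^T\mathbf Y}\big].\tag{1}$$
Here $\mu=0$ if the response is centered. If only the lags are centered, as in Samadi and De Alwis (2023), then $\mu$ is the level of the raw series. The column space $\mathcal S(\mathbf M)$ does not depend on $\sigma_\omega^2>0$.

**Definition 2.** The method is *unbiased* if $\mathcal S(\mathbf M)\subseteq\mathcal S$, and *Fisher consistent* if $\mathcal S(\mathbf M)=\mathcal S$.

These are the usual SDR notions (Li, 2018). The matrix (1) carries no information about the law of $\mathbf Y$ where $\mu+m$ vanishes, so we use the condition
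$$\mathrm P\{\mu+m(\mathbf Y)=0\}=0.\tag{C}$$
It holds for all but countably many $\mu$, and for every $\mu$ if $m$ is real analytic and nonconstant.

**Proposition 1.** *Let the columns of $\eta$ and $\zeta$ be bases of $\mathcal S$ and $(\Sigma\mathcal S)^\perp$. Under (C), the method is unbiased if and only if $\zeta^T\mathbf Y$ is normal and independent of $\eta^T\mathbf Y$. If $\mathbf Y$ is normal, the method is Fisher consistent.*

The last assertion is due to Zhu and Zeng (2006). The condition in the first is the non-Gaussian component model of Blanchard et al. (2006). It is weaker than normality, and in regression it can hold with any subspace and any link.

## 3 The TS-CMS Under Distributional Assumptions

Put $\boldsymbol\gamma=(\gamma_1,\dots,\gamma_p)^T$ and $\phi=\Sigma^{-1}\boldsymbol\gamma$. Let $a^T\mathbf Y'$ be the best linear predictor of $Y_0$ from $\mathbf Y'$. Define
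$$\alpha=(a_1,\dots,a_{p-1},0)^T,\qquad\beta=(-a_{p-1},\dots,-a_1,1)^T,\qquad\mathcal A=\mathrm{span}\{\alpha,\beta\}.$$
Thus $\alpha^T\mathbf Y$ is the forward predictor of order $p-1$, and $\beta^T\mathbf Y$ is the backward residual. Let $\tau^2$ be the variance of that residual, and let $e_1,\dots,e_p$ be the coordinate vectors. The Durbin–Levinson recursion (Brockwell and Davis, 1991) gives
$$\Sigma\beta=\tau^2e_p,\qquad\phi=\alpha+\phi_p\beta.\tag{2}$$
The space $\mathcal A$ depends only on $\Sigma$. It is a plane unless $\Sigma=\gamma_0I$, in which case it is $\mathrm{span}(e_p)$.

### 3.1 Normal Lag Vectors

**Theorem 1.**

*(a) If $\mathbf Y$ is normal and the series is nonlinear, then $\mathcal A\subseteq\mathcal S$.*

*(b) Let $\Sigma$ be any positive definite Toeplitz matrix. Every subspace containing $\mathcal A$ is the TS-CMS of a nonlinear ergodic series with $\mathbf Y\sim\mathcal N(0,\Sigma)$ and real analytic $m$.*

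*(c) If $\mathbf Y$ is normal, $m$ is continuously differentiable, and the errors are independent, then the series is linear.*

For a nonlinear series with a normal lag vector and $\Sigma\ne\gamma_0I$, a single index is therefore impossible. If $d=2$, then $\mathcal S=\mathcal A$, so the sample autocovariances estimate the TS-CMS with no tuning parameter.

### 3.2 Elliptical Lag Vectors

**Theorem 2.**

*(a) Let $\mathbf Y$ be elliptical, and let the series be nonlinear with $d\le p-2$. Suppose that $\mathbf Y$ is a scale mixture of normals, or that*
$$\int_1^\infty x^{-2}\log\mathrm P(\|\mathbf Y\|>x)\,dx=-\infty.\tag{3}$$
*Then $\mathcal A\subseteq\mathcal S$.*

*(b) There is a positive spherical density $f$, with $\mathrm P(\|\mathbf Y\|>x)\le\exp(-cx/\log^2x)$ for some $c>0$ and all large $x$, that has the following property. Every subspace not contained in $e_p^\perp$ is the TS-CMS of a nonlinear ergodic series with $\mathbf Y\sim f$.*

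*(c) For $d=p-1$, the conclusion of (a) can fail even when $\mathbf Y$ is uniform on a ball.*

Part (a) covers the multivariate $t$ laws with finite variance, and all elliptical laws with tails at most $\exp(-cx/\log x)$. For these laws and $p\ge3$, the only possible index of a nonlinear single-index autoregression is $y_{t-p}$. By (b), one more logarithm in the tail can make almost every index possible.

## 4 Recoverable Subspaces Under General Assumptions

We now assume no form for the law of $\mathbf Y$. For a monic real polynomial $q(z)=\sum_{l=0}^rq_lz^l$ with $r<p$, define the $r$-dimensional space
$$V_q=\Big\{v\in\mathbb R^p:\ \sum_{l=0}^rq_lv_{j+l}=0\ \text{ for }1\le j\le p-r\Big\}.$$

**Theorem 3.** *Suppose that the series is nonlinear, (C) holds, and the method is unbiased. Then either $\mathcal A\subseteq\mathcal S$, or*
$$\mathcal S=\Sigma^{-1}V_q+\mathrm{span}(\phi)\tag{4}$$
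*for some $q$ of degree $r\in\{d-1,d\}$ with $r\ge1$. The roots of $q$ are nonzero and satisfy*
$$|\lambda_1|^{n_1}\cdots|\lambda_r|^{n_r}=1\tag{5}$$
*for some nonnegative integers $n_1,\dots,n_r$, not all zero.*

### 4.1 Single-Index Models

For $\lambda=\pm1$, write $\mathbf 1_\lambda=(\lambda,\lambda^2,\dots,\lambda^p)^T$.

**Theorem 4.** *Suppose that the series is nonlinear, $d=1$, and (C) holds.*

*(a) If the method is unbiased, then one of the following holds.*

- *(i) $\mathcal S=\mathrm{span}(e_p)$ and $\mathbf Y\sim\mathcal N(0,\gamma_0I)$.*
- *(ii) $\mathcal S=\mathrm{span}(\mathbf 1_\lambda)$ with $\lambda=1$ or $\lambda=-1$. The density $f_u$ of $u=\mathbf 1_\lambda^T\mathbf Y/p$ is absolutely continuous, and*
$$m(\mathbf Y)=u+\frac{\gamma_0-\lambda\gamma_1}{p}\,\frac{f_u'(u)}{f_u(u)}.\tag{6}$$

*(b) Each of these three lines is the TS-CMS of a nonlinear ergodic series, with real analytic $m$, for which the method is Fisher consistent.*

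*(c) If the errors are independent and $m$ is continuously differentiable, the method is not unbiased.*

In case (ii), the law of the index determines the link. Equation (6) has the form of Tweedie's formula (Efron, 2011), as if the series were a random level observed in normal noise.

### 4.2 Multiple-Index Models

Let $\mathcal R_{p,d}$ be the set of $d$-dimensional subspaces that are the TS-CMS of some nonlinear series satisfying (C) for which the method is unbiased. The series, including its autocovariances, may be chosen to suit the subspace.

**Theorem 5.** *Let $1\le d<p$. If $d\le p/2$, then $\mathcal R_{p,d}$ is a null set for the uniform measure on the Grassmannian. If $d>p/2$, it contains a nonempty open set, each member of which is the TS-CMS of a nonlinear ergodic series for which the method is Fisher consistent.*

Thus, outside a null set of subspaces, the normal-score matrix cannot correctly reduce a nonlinear autoregression to half its lag dimension or less.

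## 5 Consistency of the Estimator

Let $\widehat\psi$ be the sample version of $\psi$ for a series of length $N$, computed with the sample mean and covariance of the lags. Let $\widehat{\mathbf M}$ be (1) with $\widehat\psi$ in place of $\psi$. Integrating over $\omega$ gives the normal-score double sum of Samadi and De Alwis (2023), apart from the $O(N)$ terms with overlapping lag vectors, which they modify.

**Proposition 2.** *If the series is ergodic, then $\widehat{\mathbf M}\to\mathbf M$ almost surely.*

A matrix with the wrong column space could still have the right leading eigenvector. We show that this is exceptional in the model
$$y_t=\theta g(\eta^T\mathbf Y)+\varepsilon_t,\qquad\|\eta\|=1,\qquad\varepsilon_t\overset{iid}\sim\mathcal N(0,1),\tag{7}$$
where $g$ is bounded and measurable. The stationary solution is centered before (1) is applied, and $\mu$ is arbitrary. Let $c_n$ be the coefficients of $g$ in the orthonormal Hermite basis, and put
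$$K(x)=\sum_{n\ge2}c_n^2x^n,\qquad\eta^{(j)}=(0,\dots,0,\eta_1,\dots,\eta_{p-j})^T,\qquad r_j=\eta^T\eta^{(j)}.$$

**Theorem 6.** *In model (7), for every $v\perp\eta$, as $\theta\to0$,*
$$v^T\phi=\theta^2\,v^T\sum_{j=1}^{p-1}\big\{K(r_j)e_j+\eta_jK'(r_j)\eta^{(j)}\big\}+O(\theta^3).\tag{8}$$
*Suppose that $c_1\ne0$. For almost every $\eta$, all but countably many $\theta$ have the following property. For all but countably many $\sigma_\omega^2$, the vector $\eta$ is not an eigenvector of $\mathbf M$. For these parameters, no eigenvector of $\widehat{\mathbf M}$ is consistent for the index.*

## 6 Examples

**Model 1.** The first simulation model of Samadi and De Alwis (2023) is
$$y_t=0.5u_t+0.4e^{-16u_t^2}+0.1\varepsilon_t,\qquad u_t=\cos(1)y_{t-1}-\sin(1)y_{t-2}.$$
Take normal errors, or $t$ errors with finite variance. The link is analytic, and the index is none of the three in Theorem 4. Hence $\mathcal S(\mathbf M)\not\subseteq\mathcal S$ for every $\sigma_\omega^2$ and every $\mu$. This does not conflict with good simulation results, since the bias may be small and the kernel version uses a different score.

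**Model 2.** For $\lambda=\pm1$, let $y_t=\delta_t+\varepsilon_t$. Given the past, $\varepsilon_t$ is standard normal and $\delta_t$ is an independent sign with mean $\tanh(\mathbf 1_\lambda^T\mathbf Y)$. Then $m(\mathbf Y)=\tanh(\mathbf 1_\lambda^T\mathbf Y)$, and the stationary law of $\mathbf Y$ is the equal mixture of $\mathcal N(\pm\mathbf 1_\lambda,I)$. The lag vector is not normal, but the method is Fisher consistent. These claims are verified in the proof of Theorem 4(b).

**Model 3.** Let $p\ge3$, and let $\mathbf Y$ be normal with $\Sigma_{jl}=\rho^{|j-l|}$, where $0<|\rho|<1$. By Theorem 1, a nonlinear mean needs at least two indices. If there are exactly two, they span the same space as $y_{t-1}$ and $y_{t-p}-\rho y_{t-p+1}$.

## 7 Conclusion and Discussion

Stationarity turns an assumption on the law of the lags into a restriction on the subspace being estimated. For the normal-score Fourier method, we found all recoverable directions of a nonlinear single-index model, and the exact dimension at which the recoverable subspaces cease to be a null set. These results favor the kernel score, or smoothing methods such as those of Xia et al. (2002) and Park et al. (2009), for nonlinear series.

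For $d\ge2$, conditions (4) and (5) are shown only to be necessary when $\mathcal A\not\subseteq\mathcal S$. Theorem 6 leaves room for a correct leading eigenvector at exceptional parameter values.

## Appendix: Proofs of Propositions and Theorems

For a $C^1$ function $F:\mathbb R^n\to\mathbb C$, let $\mathcal V(F)$ be the real span of the real and imaginary parts of its gradients. Then $\mathcal V(F)\subseteq U$ exactly when $F$ is invariant under translations in $U^\perp$.

For a finite signed measure $\nu$ on $\mathbb R^p$ with a finite first moment, put
$$\tilde\nu(\omega)=e^{\omega^T\Sigma\omega/2}\int e^{i\omega^Ty}\,\nu(dy).$$
Let $P$ be the law of $\mathbf Y$, and set $k=\tilde P$ and $\ell=\widetilde{mP}$. Note that $k(0)=1$ and $\nabla\ell(0)=i\boldsymbol\gamma$. Let $L,R:\mathbb R^p\to\mathbb R^{p-1}$ delete the last and the first coordinate, respectively.

Given a subspace $\mathcal S_1$ with basis $\eta$, choose a basis $\zeta$ of $(\Sigma\mathcal S_1)^\perp$ with $\zeta^T\Sigma\zeta=I$. We say that $\nu$ *splits over* $\mathcal S_1$ if, in the coordinates $(\eta^Ty,\zeta^Ty)$, it is the product of its first marginal and $\mathcal N(0,I)$.

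**Lemma 1.** *(a) $\nu$ splits over $\mathcal S_1$ if and only if $\mathcal V(\tilde\nu)\subseteq\Sigma\mathcal S_1$.*

*(b) If $P$ splits over $\mathcal S_1$, then $mP$ splits over $\mathcal S_1$ if and only if $\mathcal S\subseteq\mathcal S_1$.*

**Proof:** For $\omega=\eta s+\zeta w$ we have $\omega^T\Sigma\omega=s^T\eta^T\Sigma\eta s+\|w\|^2$. Thus $\tilde\nu$ is free of $w$ exactly when the Fourier transform of $\nu$ equals its value at $w=0$ times $e^{-\|w\|^2/2}$. This proves (a). If $P$ splits, the product of the first marginal of $mP$ and $\mathcal N(0,I)$ is $\mathrm E[m\mid\eta^T\mathbf Y]\,P$. This proves (b). $\square$

**Lemma 2.** *(a) For all $\xi\in\mathbb R^{p-1}$,*
$$k(\xi,0)=k(0,\xi),\tag{9}$$
$$i\ell(\xi,0)=\partial_1k(0,\xi)-(\xi^TL\boldsymbol\gamma)\,k(0,\xi).\tag{10}$$

*(b) Let $U$ be a subspace with $e_p\notin U$, and let $\mathcal V(F)\subseteq U$. Then $\mathcal V(F(\cdot,0))=L\mathcal V(F)$. If $F(\cdot,0)\equiv0$, then $F\equiv0$.*

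**Proof:** By stationarity, $(Y_0,\mathbf Y')$ has law $P$. With $\Sigma'=\mathrm{Cov}(\mathbf Y')$, this gives
$$k(s,\xi)=\exp\big\{\tfrac12\gamma_0s^2+s\,\xi^TL\boldsymbol\gamma+\tfrac12\xi^T\Sigma'\xi\big\}\,\mathrm E\,e^{isY_0+i\xi^T\mathbf Y'}.$$
Its value and its $s$-derivative at $s=0$ yield (9) and (10).

For (b), the assumption $e_p\notin U$ gives $e_p^\perp+U^\perp=\mathbb R^p$. Both $F$ and $\nabla F$ are invariant along $U^\perp$, so they take all their values on $e_p^\perp$. $\square$

We use one standard construction. Suppose that a density of $(Y_0,\dots,Y_p)$ has the same marginal on its first $p$ and its last $p$ coordinates. The conditional law of $Y_0$ given $\mathbf Y$ then defines a stationary Markov chain of order $p$ with that density. The chain is ergodic if the density is positive. The product perturbations used below are of Sarmanov type (see Lee, 1996).

**Proof of Proposition 1:** Differentiation gives $\psi(\omega)=-ie^{-\omega^T\Sigma\omega/2}\Sigma^{-1}\nabla(\mu k+\ell)(\omega)$. Since $v^T\mathbf Mv=\int|v^T\psi|^2W$ and $\psi$ is continuous,
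$$\mathcal S(\mathbf M)=\Sigma^{-1}\mathcal V(\mu k+\ell).$$
By Lemma 1(a), the method is unbiased exactly when $(\mu+m)P$ splits over $\mathcal S$.

Let $P^*$ be the product of the law of $\eta^T\mathbf Y$ and $\mathcal N(0,I)$. Because $m$ is a function of $\eta^Ty$, the splitting says that $(\mu+m)(P-P^*)=0$. By (C), both $P$ and $P^*$ give zero mass to $\{\mu+m=0\}$. The splitting is therefore equivalent to $P=P^*$.

If $\mathbf Y$ is normal, then $k\equiv1$ and $P$ splits over every subspace. Lemma 1 then gives $\mathcal V(\ell)=\Sigma\mathcal S$. $\square$

**Proof of Theorem 1:** (a) The argument is a Fourier form of the completeness of the normal location family. Put $U=\Sigma\mathcal S=\mathcal V(\ell)$. Then $\boldsymbol\gamma\in U$, so $\phi\in\mathcal S$.

Suppose that $e_p\notin U$. Since $k\equiv1$, equation (10) shows that $\ell(\omega)-i\boldsymbol\gamma^T\omega$ vanishes on $e_p^\perp$. By Lemma 2(b), it vanishes everywhere. But $i\boldsymbol\gamma^T\omega=\tilde\nu(\omega)$ for $\nu=(\phi^Ty)P$, so $m(y)=\phi^Ty$, a contradiction. Hence $e_p\in U$. By (2), $\beta\in\mathcal S$ and $\alpha=\phi-\phi_p\beta\in\mathcal S$.

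(b) Let $\mathcal S_1\supseteq\mathcal A$. Take independent $\mathbf Y\sim\mathcal N(0,\Sigma)$ and $Z\sim\mathcal N(0,1)$. Put $Y_0=a^T\mathbf Y'+\tau Z$ and $B=\beta^T\mathbf Y/\tau$. Then $Z$, $B$ and $\mathbf Y'$ are independent, and $(Y_0,\mathbf Y')\sim\mathcal N(0,\Sigma)$.

Let $w$ be the projection of $\mathbf Y$ onto $\mathcal S_1\cap e_p^\perp$, which is a function of $\mathbf Y'$. Multiply the joint density by
$$1+\tfrac12\sin(Z)\sin(B)e^{-\|w\|^2}.$$
Integrating out either $Z$ or $B$ removes the perturbation, so both $p$-dimensional marginals remain $\mathcal N(0,\Sigma)$. The resulting ergodic series has
$$m(\mathbf Y)=\alpha^T\mathbf Y+\tfrac12\tau e^{-1/2}\sin(B)e^{-\|w\|^2}.$$
This function is nonlinear, and $\mathcal S\subseteq\mathcal S_1$.

Suppose that $m$ is invariant along a vector $v$. The second term is bounded, so $\alpha^Tv=0$. Its decay in $w$ gives $v\perp\mathcal S_1\cap e_p^\perp$, and then $\beta^Tv=0$. Since $\mathcal S_1=\mathrm{span}(\beta)+(\mathcal S_1\cap e_p^\perp)$, we get $\mathcal S=\mathcal S_1$.

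(c) The normal vector $(Y_0,\mathbf Y')$ is the sum of the independent vectors $(m(\mathbf Y),\mathbf Y')$ and $(Y_0-m(\mathbf Y),0)$. By Cramér's (1936) theorem, independent summands of a normal variable are normal, possibly degenerate. Applying this to linear combinations shows that $(m(\mathbf Y),\mathbf Y')$ is normal.

The variable $G=m(\mathbf Y)-a^T\mathbf Y'$ is uncorrelated with $\mathbf Y'$. It is therefore $\mathcal N(0,s^2)$ and independent of $\mathbf Y'$. If $s=0$, we are done. Otherwise write $G=G(\mathbf Y',B)$, with $B$ as in (b). For almost every $y'$, the $C^1$ map $G(y',\cdot)$ sends $\mathcal N(0,1)$ to $\mathcal N(0,s^2)$.

This map has no critical point $b_0$. At such a point, $\mathrm P\{|G(y',B)-G(y',b_0)|\le\epsilon\}/\epsilon$ would diverge as $\epsilon\downarrow0$, whereas the normal density is bounded. The map is thus monotone, so $G(y',b)=\pm sb$. By continuity the sign does not depend on $y'$, and $m$ is linear. $\square$

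**Proof of Theorem 2:** (a) Under an elliptical law, conditional means of linear forms given other linear forms are linear. Hence $\boldsymbol\gamma=\mathrm E[\mathbf Ym(\mathbf Y)]\in\Sigma\mathcal S$, so $\phi\in\mathcal S$, as in Li and Duan (1989).

Put $F=m(\mathbf Y)-\phi^T\mathbf Y$. Both $(Y_0,\mathbf Y')$ and $\mathbf Y$ are elliptical, so $\mathrm E[F\mid\mathbf Y']$ is linear. Since $F$ is uncorrelated with $\mathbf Y$,
$$\mathrm E[F\mid\mathbf Y']=0.\tag{11}$$
By (2), it suffices to show that $\beta\notin\mathcal S$ forces $F=0$.

Let $X=\Sigma^{-1/2}\mathbf Y$, $b=\Sigma^{1/2}\beta$ and $h(\omega)=\mathrm E[Fe^{i\omega^TX}]$. Use subscripts 1 and 2 for components in $\Sigma^{1/2}\mathcal S$ and in its orthogonal complement. If $\beta\notin\mathcal S$, then $b_2\ne0$.

By (2) and (11), $h$ vanishes on $b^\perp$. Since $X$ is spherical and $F$ is a function of $X_1$, the value $h(\omega)$ depends only on $\omega_1$ and $\|\omega_2\|$. As $p-d\ge2$, rotating $\omega_2$ gives $b_2^T\omega_2$ every value between $\pm\|b_2\|\|\omega_2\|$. Therefore
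$$h(\omega)=0\quad\text{whenever}\quad\|b_2\|\,\|\omega_2\|>|b_1^T\omega_1|.\tag{12}$$

Suppose first that $X=\sqrt\Lambda Z$, with $Z$ standard normal and independent of $\Lambda$. Then
$$h(\omega)=\mathrm E\big[Fe^{i\omega_1^TX}e^{-\Lambda\|\omega_2\|^2/2}\big]$$
is real analytic in $\|\omega_2\|^2>0$. Equation (12) and continuity give $h\equiv0$.

Under (3), we use Levinson's theorem (Levinson, 1940; Koosis, 1988, Chapter VII). It states that a finite complex measure $\nu$ on $\mathbb R$ is zero if its Fourier transform vanishes on an interval and
$$\int_1^\infty x^{-2}\log|\nu|((x,\infty))\,dx=-\infty.$$
Fix $\omega$ and a unit vector $v$ with $v_1=0$. The function $s\mapsto h(\omega+sv)$ is the Fourier transform of $\nu(\cdot)=\mathrm E[Fe^{i\omega^TX};\,v^TX\in\cdot\,]$. It vanishes for large $s$ by (12). Moreover,
$$|\nu|((x,\infty))\le\{\mathrm EF^2\cdot\mathrm P(\|X\|>x)\}^{1/2}.$$
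Levinson's theorem applies and gives $h(\omega)=0$. In both cases $h\equiv0$, so $F=0$.

(b) We use a product of the kind introduced by Ingham (1934). Put $\epsilon_n=1/(n\log^2n)$ and
$$f_0(x)=\prod_{n\ge2}\Big\{\frac{\sin(\epsilon_nx)}{\epsilon_nx}\Big\}^2.$$
This function is positive off a discrete set. For large $|x|$, at least a constant multiple of $|x|/\log^2|x|$ of its factors are at most $1/4$. It is also the characteristic function of a sum of independent uniform variables bounded by $2\sum\epsilon_n<\infty$. Hence its Fourier transform has compact support.

Let $f$ be the normalized average of $\prod_jf_0(y_j)$ over all orthogonal transformations of $y$. It is positive and spherical, and it has the stated tail. Its characteristic function vanishes for $\|\omega\|\ge\rho$, for some $\rho>0$. For $\mathbf Y\sim f$, it follows that
$$\mathrm E[e^{isY_p}\mid\mathbf Y']=0\qquad\text{for each }|s|\ge\rho.\tag{13}$$
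Since $1-\cos x\le|x|$, this implies $\kappa(\mathbf Y'):=\mathrm E[\,|Y_p|\mid\mathbf Y']\ge1/\rho$.

A subspace not contained in $e_p^\perp$ has a basis $\omega_1,\dots,\omega_d$ whose last coordinates all exceed $\rho$. Put $F=(2d)^{-1}\sum_j\sin(\omega_j^T\mathbf Y)$. By (13), $\mathrm E[F\mid\mathbf Y']=0$.

Let $Y_0$ be a conditionally independent copy of $Y_p$ given $\mathbf Y'$. By sphericity, $(Y_0,\mathbf Y')\sim f$ and $Y_0$ is conditionally symmetric. Multiply the joint density by
$$1+\frac{F\,\mathrm{sign}(Y_0)}{\rho\,\kappa(\mathbf Y')}\in[\tfrac12,\tfrac32].$$
Both marginals remain $f$, and the new conditional mean is $F/\rho$. Its TS-CMS is the given subspace.

(c) Let $\mathbf Y$ be uniform on the unit ball, and put $\varrho^2=1-\|\mathbf Y'\|^2$. Given $\mathbf Y'$, the variable $Y_p$ is uniform on $(-\varrho,\varrho)$. Set
$$F=(Y_1+\sqrt3Y_p)^2+\sum_{j=2}^{p-1}Y_j^2-1=3Y_p^2-\varrho^2+2\sqrt3Y_1Y_p.$$
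Then $\mathrm E[F\mid\mathbf Y']=0$ and $|F|\le6\varrho$. Repeat the construction in (b) with the factor $1+Y_0F/(12\varrho^2)$. This gives $m=F/36$. The TS-CMS is spanned by $e_1+\sqrt3e_p$ and $e_2,\dots,e_{p-1}$, so it does not contain $\mathcal A=\mathrm{span}(e_p)$. $\square$

**Proof of Theorem 3:** Put $U=\Sigma\mathcal S$, $V=\mathcal V(k)$ and $r=\dim V$. By Proposition 1 and Lemma 1, both $V$ and $\mathcal V(\ell)$ lie in $U$. In particular, $\boldsymbol\gamma\in U$.

If $e_p\in U$, then $\mathcal A\subseteq\mathcal S$ by (2). Assume from now on that $e_p\notin U$, so that $L$ is injective on $U$. If $r=0$, then $\mathbf Y$ is normal, which contradicts Theorem 1(a). Hence $r\ge1$.

*Step 1: the recurrence.* By Lemma 2(b) and (9),
$$LV=\mathcal V(k(\cdot,0))=\mathcal V(k(0,\cdot))\subseteq RV.$$
The left side has dimension $r$. Therefore $LV=RV$, and $R$ is injective on $V$. Define the invertible map $T:V\to V$ by $LTv=Rv$. Then $(T^lv)_j=v_{j+l}$ whenever $j+l\le p$.

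Let $q$ be the characteristic polynomial of $T$, whose roots are nonzero. The Cayley–Hamilton theorem gives $V\subseteq V_q$. The dimensions agree, so $V=V_q$.

*Step 2: the subspace.* Let $\xi_0$ be orthogonal to $RV$ and to $L\boldsymbol\gamma$. Then $(0,\xi_0)\perp V$, so the right side of (10) is unchanged when $\xi$ is replaced by $\xi+\xi_0$. By Lemma 2(b),
$$L\mathcal V(\ell)=\mathcal V(\ell(\cdot,0))\subseteq RV+\mathrm{span}(L\boldsymbol\gamma)=LU_1,\qquad U_1:=V+\mathrm{span}(\boldsymbol\gamma).$$
Since $L$ is injective on $U$, we obtain $\mathcal V(\ell)\subseteq U_1$. Thus $P$ and $mP$ both split over $\Sigma^{-1}U_1$, and Lemma 1(b) gives $U\subseteq U_1$. Hence $U=U_1$. This proves (4) and shows that $r\in\{d-1,d\}$.

*Step 3: the roots.* Let $\Pi_V$ be the orthogonal projection onto $V$, and let $T^*$ be the adjoint of $T$ on $V$. We have $k=k\circ\Pi_V$ and $\Pi_VR^T=T^*\Pi_VL^T$. The map $\Pi_VL^T$ is onto $V$, because $L$ is injective on $V$. So (9) gives
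$$k(T^*v)=k(v)\qquad\text{for all }v\in V.\tag{14}$$

If some root of $q$ has modulus one, then (5) holds. Otherwise $V=V_+\oplus V_-$, where $(T^*)^{\pm n}v\to0$ as $n\to\infty$ for $v\in V_\pm$. By (14) and continuity, $k=1$ on $V_+\cup V_-$. Thus $v^T\mathbf Y$ is normal for $v$ in either subspace.

The Cauchy–Schwarz inequality now gives $\mathrm Ee^{v^T\mathbf Y}<\infty$ for all $v\in V$. Hence $k|_V$ extends to an entire function. It is nonconstant, so it has a nonzero homogeneous Taylor term of some degree $n\ge1$. By (14), that term is invariant under $T^*$. On homogeneous polynomials of degree $n$, composition with $T^*$ has the eigenvalues $\prod_j\lambda_j^{n_j}$ with $\sum_jn_j=n$. One of them equals one, which proves (5). $\square$

**Proof of Theorem 4:** (a) Apply Theorem 3. If $\mathcal A\subseteq\mathcal S$, then $\Sigma=\gamma_0I$ and $\mathcal S=\mathrm{span}(e_p)$. By Proposition 1, $\mathbf Y'$ is normal and independent of $Y_p$. By stationarity $Y_p$ is also normal, which gives (i).

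Otherwise $r=1$, and (5) shows that the root is $\lambda=\pm1$. Then $\boldsymbol\gamma\in\Sigma\mathcal S=\mathrm{span}(\mathbf 1_\lambda)$, so $\gamma_j=c\lambda^j$ for $1\le j\le p$. Consequently,
$$\Sigma=s^2I+c\,\mathbf 1_\lambda\mathbf 1_\lambda^T,\qquad s^2=\gamma_0-\lambda\gamma_1>0.$$
Thus $\mathbf 1_\lambda$ is an eigenvector of $\Sigma$, and $\mathcal S=\mathrm{span}(\mathbf 1_\lambda)$.

To prove (6), write $m=g(u)$ and $X_j=\lambda^jY_j$ for $0\le j\le p$. By Proposition 1, the vector $(X_j-u)_{j=1}^p$ is independent of $u$ and normal with covariance $s^2(I-\mathbf 1_1\mathbf 1_1^T/p)$. Put $H(b)=e^{s^2b^2/(2p)}\mathrm Ee^{ibu}$. Then
$$e^{s^2(w^2+b^2)/2}\,\mathrm Ee^{i(wX_1+bX_2)}=H(w+b).$$
By stationarity, $(X_0,X_1)$ has the law of $\lambda(X_1,X_2)$. The same expression for $(X_0,X_1)$ therefore equals $H(\lambda(w+b))$. Computing the characteristic function of $X_1$ from each formula gives $H(\lambda b)=H(b)$. Hence
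$$e^{s^2(w^2+b^2)/2}\,\mathrm Ee^{i(wX_0+bX_1)}=H(w+b).\tag{15}$$

Differentiate (15) in $w$ at zero. Since $\mathrm E[X_0\mid\mathbf Y]=g(u)$, and $X_1-u\sim\mathcal N(0,s^2(1-1/p))$ is independent of $u$, we obtain
$$\mathrm E[\{g(u)-u\}e^{ibu}]=-ib\,(s^2/p)\,\mathrm Ee^{ibu}.$$
Thus $(s^2/p)f_u'=\{g(u)-u\}f_u$ in the sense of distributions. The right side is integrable, so $f_u$ is absolutely continuous and (6) holds.

(b) For $e_p$, use Theorem 1(b) with $\Sigma=I$, together with Proposition 1.

For $\mathbf 1_\lambda$, we use a latent variable construction in the manner of Pitt et al. (2002). Let $Y_j=\lambda^j\delta+Z_j$ for $0\le j\le p$, where $\delta$ is a fair sign and the $Z_j$ are standard normal, all independent. The two $p$-dimensional marginals agree because $\lambda\delta$ has the law of $\delta$. Bayes' rule gives $m(\mathbf Y)=\mathrm E[\delta\mid\mathbf Y]=\tanh(\mathbf 1_\lambda^T\mathbf Y)$, so the resulting chain is Model 2.

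Here $\Sigma=I+\mathbf 1_\lambda\mathbf 1_\lambda^T$. The projection of $\mathbf Y$ onto $\mathbf 1_\lambda^\perp$ is normal and independent of $\mathbf 1_\lambda^T\mathbf Y$, so the method is unbiased. Since $\psi(0)=\Sigma^{-1}\mathbf 1_\lambda\ne0$, it is Fisher consistent.

(c) Suppose that the method is unbiased. Case (i) contradicts Theorem 1(c).

In case (ii), independence of the errors makes $(X_0,u)$ independent of $X_1-u$. Equation (15) then becomes
$$\mathrm Ee^{i(wX_0+bu)}=H(w+b)\,e^{-s^2(w^2+b^2/p)/2}.$$
Substitute $w=w_1+w_2$ and $b=pw_1-w_2$. The right side factorizes, which shows that $A=X_0+pu$ and $D=X_0-u$ are independent. It also shows that $D\sim\mathcal N(0,s_1^2)$, where $s_1^2=s^2(1+1/p)$.

Since $(p+1)u=A-D$, the conditional law of $A$ given $(p+1)u=x$ is proportional to
$$\exp\{(xz-z^2/2)/s_1^2\}\,\mathrm P(A\in dz).$$
The $x$-derivative of its mean is its variance divided by $s_1^2$. That variance equals the error variance, which is constant. Hence $\mathrm E[A\mid u]=g(u)+pu$ is affine, contradicting nonlinearity. $\square$

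**Proof of Theorem 5:** The Grassmannian has dimension $d(p-d)$. Theorem 4 settles $d=1$. Let $2\le d\le p/2$, and rescale so that $\gamma_0=1$. We cover the alternatives of Theorem 3 by smooth images of parameter manifolds.

The subspaces containing $e_p$ form a null set. Those containing $\mathcal A$ for some $a\ne0$ depend on $(p-1)+(d-2)(p-d)$ parameters. This is less than $d(p-d)$, because $2d\le p$.

In (4) with $r=d-1$, the subspace is determined by $\boldsymbol\gamma$ and $q$, which have $p+d-1$ parameters. With $r=d$ we have $\boldsymbol\gamma\in V_q$, and there are $2d$ parameters. For $d\ge3$ both families are null, since $2d\le p+d-1$ and
$$d(p-d)-(p+d-1)\ge d^2-3d+1>0.$$

Now let $d=2$, so that $p\ge4$. If $r=2$, there are $4\le2(p-2)$ parameters, and (5) confines $q$ to countably many curves. The image is therefore null.

If $r=1$, then $\mathcal S$ contains $\Sigma^{-1}\mathbf 1_\lambda$ for some $\lambda=\pm1$. The matrix that reverses the coordinates commutes with $\Sigma$ and has $\mathbf 1_\lambda$ as an eigenvector. So $\mathcal S$ meets one of its two eigenspaces nontrivially. Each has dimension at most $\lceil p/2\rceil\le p-2$, and such planes form a null set.

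Finally, let $d>p/2$ and $n=p-d$. As the $n\times p$ matrix $C$ ranges over a small neighborhood of $C_0=(I_n,0)$, its kernel ranges over an open set of the Grassmannian. The conditions $C\alpha=C\beta=0$ are $2n$ affine equations in $a\in\mathbb R^{p-1}$. At $C_0$ they read
$$a_j=0,\qquad a_{p-j}=0,\qquad1\le j\le n.$$
These equations have full row rank because $n<p-n$. For $C$ near $C_0$, there is therefore a solution $a$ near zero.

Such an $a$ is the coefficient vector of a causal AR$(p-1)$ process. The $p\times p$ autocovariance matrix $\Sigma$ of that process satisfies $\mathcal A\subseteq\ker C$. Theorem 1(b) and Proposition 1 complete the proof. $\square$

**Proof of Proposition 2:** By the ergodic theorem and Fubini's theorem, almost surely $\widehat\psi(\omega)\to\psi(\omega)$ for almost every $\omega$. The sample second moments converge, so eventually $\|\widehat\psi(\omega)\|\le C(1+\|\omega\|)$ for all $\omega$. Dominated convergence gives the result. $\square$

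**Proof of Theorem 6:** Put $u_j=\sum_{l=1}^p\eta_lY_{j+l}$ and $u=u_0$. Let $Q_\theta$ be the $p$-step transition kernel of the lag vector in (7). Given $(Y_{p+1},\dots,Y_{2p})$, its density relative to $\mathcal N(0,I_p)$ is
$$\prod_{j=1}^p\exp\{\theta Y_jg(u_j)-\theta^2g(u_j)^2/2\}.$$
Since $g$ is bounded, $Q_\theta$ is entire in $\theta$ as an operator on finite measures. For $F$ of polynomial growth, $Q_\theta F$ is entire in the supremum norm.

For real $\theta$, Doeblin's condition holds. There is thus a unique stationary law $\pi_\theta$, the series is ergodic, and $I-Q_\theta$ is invertible on measures of total mass zero. From
$$\pi_\theta=\pi_0+(\pi_0Q_\theta-\pi_0)(I-Q_\theta)^{-1},$$
we see that $\mathrm E_\theta F(\mathbf Y)=\pi_\theta Q_\theta F$ is real analytic in $\theta$. So is $\phi$. Because $Q_0F$ is constant,
$$\frac{d}{d\theta}\mathrm E_\theta F(\mathbf Y)\Big|_{\theta=0}=\sum_{j=1}^p\mathrm E_0[F(\mathbf Y)Y_jg(u_j)],\tag{16}$$
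where the $Y_j$ are independent standard normal under $\mathrm E_0$.

Put $\tilde g(x)=g(x)-c_0-c_1x$. Then
$$\phi=\theta c_1\eta+\theta\Sigma^{-1}\mathrm{Cov}(\mathbf Y,\tilde g(u)).$$
At $\theta=0$ we have $\Sigma=I$, and the means of $\mathbf Y$, $\tilde g(u)$ and $\mathbf Y\tilde g(u)$ vanish. For $v\perp\eta$, equation (16) therefore gives
$$v^T\phi=\theta^2\sum_{j=1}^p\mathrm E_0[(v^T\mathbf Y)\,\tilde g(u)\,Y_j\,g(u_j)]+O(\theta^3).$$

Under $\mathrm E_0$, the variable $v^T\mathbf Y$ is independent of $u$, and $Y_j$ is independent of $u_j$. Also $\mathrm{Cov}(u,u_j)=r_j$, and $|r_j|<1$ because the shift is nilpotent. For polynomial $g$, two Gaussian integrations by parts evaluate the $j$th expectation as
$$v_j\mathrm E_0[\tilde g(u)g(u_j)]+\eta_j(v^T\eta^{(j)})\mathrm E_0[\tilde g'(u)g'(u_j)]
=v_jK(r_j)+\eta_jK'(r_j)\,v^T\eta^{(j)}.$$
The original expectation and the final expression are both continuous in $g\in L^2(\mathcal N(0,1))$. Their equality therefore extends to our $g$. The term $j=p$ is zero, which proves (8).

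Now let $c_1\ne0$. A bounded nonconstant $g$ is not affine, so $K\not\equiv0$. The component orthogonal to $\eta$ of the vector sum in (8) is real analytic on the unit sphere. We check that it is nonzero at $\eta=(e_1+e_p)/\sqrt2$.

- For $p\ge3$, the sum is $K(\frac12)e_{p-1}$, which is nonzero and orthogonal to $\eta$.
- For $p=2$, the sum is $K(\frac12)e_1+\frac12K'(\frac12)e_2$. It is not parallel to $\eta$, because $\frac12K'(\frac12)>K(\frac12)$.

That component is therefore nonzero for almost every $\eta$. Fix such an $\eta$. Since $\eta^T\phi=\theta c_1+O(\theta^2)$, analyticity gives
$$(\eta^T\phi)(I-\eta\eta^T)\phi\ne0\tag{17}$$
for all but countably many $\theta$.

Finally, $\psi$ is continuous, $\|\psi(\omega)\|\le C(1+\|\omega\|)$, and $\psi(0)=\phi$. Hence $\mathbf M$ is real analytic in $\sigma_\omega^2>0$ and tends to $\phi\phi^T$ as $\sigma_\omega^2\downarrow0$. By (17), $(I-\eta\eta^T)\mathbf M\eta$ is not identically zero, so it vanishes for at most countably many $\sigma_\omega^2$. By Proposition 2, every limit point of unit eigenvectors of $\widehat{\mathbf M}$ is almost surely an eigenvector of $\mathbf M$. This gives the last assertion. $\square$
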